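# The Optimal Entropy Bound for the Logarithmic Loss of Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the minimax regret, under logarithmic loss, of an arbitrary class of predictors on an arbitrary alphabet. If the class has nested covers of sizes $N_j$ and radii $\varepsilon_j$ decreasing to zero, then its regret is at most
$$\int_0^1\min_j\Big(\ln N_j+\frac{\varepsilon_j^2}{2u^2}\Big)\,du .$$
Radii are measured along the observed sequence, either between logarithms of densities or as Hellinger widths of brackets, so the densities may vanish. An explicit Bayesian mixture achieves the bound. For every shape of the entropy function, we construct classes whose regret equals the bound up to a factor $1+o(1)$. Covers that are not nested cost at most a factor 2. As consequences, we remove the iterated logarithm from the parametric bound of Cesa-Bianchi and Lugosi, and all logarithmic factors from the square-root entropy bound of Jia, Polyanskiy and Rakhlin.

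**Keywords:** Universal prediction, universal coding, minimax regret, metric entropy, Hellinger brackets, mixture strategies.

## 1. Introduction

A forecaster watches symbols $y_1,\dots,y_n$ arrive in order. Ahead of each symbol it announces a density, and it then pays minus the logarithm of that density at the symbol that occurs. Nothing is assumed about how the symbols are generated. The forecaster is judged by how much more it pays than the best member of a fixed class of experts. In data compression, this excess is the worst-case redundancy of a code. We ask how large it can be when only the entropy of the class is known.

**Definitions.** The alphabet $\mathcal Y$ carries a $\sigma$-finite measure $\mu$. An *expert*, or *strategy*, is a family $f$ of jointly measurable conditional densities $f(\cdot\mid y^{t-1})$, $t\le n$. When the sequence $y^n$ is understood, we write $f_t=f(\cdot\mid y^{t-1})$, so that the joint density is $f(y^n)=\prod_t f_t(y_t)$. An expert is *static* if its conditionals ignore the past. The *minimax regret* of a class $\mathcal F$ is
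$$R_n(\mathcal F)=\inf_p\sup_{y^n}\ln\frac{\sup_{\mathcal F}f(y^n)}{p(y^n)} .$$
To avoid questions of measurability, we assume that some countable subclass has the same pointwise supremum as $\mathcal F$.

Extending work of Opper and Haussler [13], Cesa-Bianchi and Lugosi [2] proved that
$$R_n(\mathcal F)\le\inf_{\varepsilon>0}\Big(\ln N(\mathcal F,\varepsilon)+24\int_0^\varepsilon\sqrt{\ln N(\mathcal F,\delta)}\,d\delta\Big).\tag{1}$$
Here $N(\mathcal F,\varepsilon)$ is the covering number, with arbitrary experts as centers, for the metric
$$d(f,g)^2=\sum_{t=1}^n\sup_{y^t}\big(\ln f(y_t\mid y^{t-1})-\ln g(y_t\mid y^{t-1})\big)^2 .$$
They left open whether one must keep densities away from zero, and whether the $\ln\ln n$ term that (1) produces for parametric classes is needed.

Later bounds use covers whose relevant element may depend on the sequence. See Rakhlin and Sridharan [14], Bilodeau, Foster and Roy [1], and Wu *et al.* [20]. The closest general result is due to Jia, Polyanskiy and Rakhlin [9]. For finite alphabets, they replace logarithms of probabilities by square roots, and obtain an entropy integral up to logarithmic factors in $n$ and $|\mathcal Y|$. For static experts there are also the bounds of Grünwald and Mehta [7], and Mourtada's [12] characterization, up to universal constants, of the regret of Gaussian location models. None of these works determines the largest regret compatible with a given entropy function beyond its order of magnitude.

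For a nonincreasing function $H\ge0$ on $(0,\infty)$, put
$$\Phi_H(u)=\inf_{\varepsilon>0}\Big(H(\varepsilon)+\frac{\varepsilon^2}{2u^2}\Big),\qquad J(H)=\int_0^1\Phi_H(u)\,du .$$
Our main result, Theorem 3, says that nested covers of entropy $H$ guarantee regret at most $J(H)$. It holds for every $n$ and for experts that depend on the past in any way. It applies to Hellinger brackets with the same constants as to logarithmic balls. Theorem 10 shows that $J(H)$ is asymptotically attained. For comparison with (1), we prove in the Appendix that
$$J(H)\le\inf_{\varepsilon>0}\Big(H(\varepsilon)+2\sqrt2\int_0^\varepsilon\sqrt{H(\delta)-H(\varepsilon)}\,d\delta\Big).\tag{2}$$

For covers that are not nested, we prove the bound $J(H)$ for static binary experts and $2J(H)$ in general. We do not determine the best factor, between 1 and 2, in this last case.

Several ingredients have precedents. Writing a point as a convex combination of rescaled chain increments is an idea from the theory of majorizing measures [17]. Integrals of information over a scale parameter describe Gaussian suprema up to constants in [8, 10, 21]. Takeuchi and Barron [16] used mixtures over an enlarged family for parametric coding, and Gaillard and Gerchinovitz [6] turned chaining into an algorithm for the square loss. Hellinger brackets are classical in likelihood theory [19]. Our lower bound is modeled on Derrida's generalized random energy model [4]. The main new steps are two one-round inequalities, Lemmas 5 and 6, which pass between scales with the sharp constant.

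Section 2 collects two facts about strategies. Section 3 proves the main theorem. Section 4 treats ordinary covers and concrete classes, and Section 5 proves optimality.

## 2. Shtarkov's formula, layered mixtures

**PROPOSITION 1.** *(Shtarkov [15]) For every class,*
$$R_n(\mathcal F)=\ln\int\sup_{\mathcal F}f\,d\mu^n .$$

By monotone convergence, $R_n(\mathcal F)$ is therefore the supremum of the regrets of the finite subclasses of $\mathcal F$. The formula also shows that regrets add when static classes on disjoint blocks of rounds are combined in all possible ways.

The usual analysis of a mixture compares it with one component. We need to compare it with a geometric mean of components.

**PROPOSITION 2.** *Let $(c^v)_{v\in T_j}$, $j=0,\dots,k$, be finite families of experts, and let $w_j>0$ sum to one. The strategy*
$$p=\sum_{j=0}^k\frac{w_j}{|T_j|}\sum_{v\in T_j}c^v$$
*satisfies, for every $y^n$ and every choice of $v_j\in T_j$,*
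$$p(y^n)\ge\prod_{j=0}^k\Big(\frac{c^{v_j}(y^n)}{|T_j|}\Big)^{w_j}.$$

*Proof.* Keep only the term $v_j$ of each inner sum, and apply the inequality of arithmetic and geometric means. □

## 3. Main result

We use two ways of measuring accuracy along a sequence $y^n$. For experts $f,g$, let
$$d_y(f,g)^2=\sum_{t=1}^n\|\ln f_t-\ln g_t\|_\infty^2,$$
where $\ln0-\ln0=0$. Clearly $d_y\le d$.

A *bracket* $[a,b]$ is a pair of finite measurable functions $0\le a(y\mid y^{t-1})\le b(y\mid y^{t-1})$, which need not be normalized. Its *width* along $y^n$ is
$$\Big(\sum_{t=1}^n\int\big(\sqrt{b_t}-\sqrt{a_t}\big)^2d\mu\Big)^{1/2}.$$

A *tree* consists of finite levels $T_0,\dots,T_k$, where each node of $T_j$, $j\ge1$, has one parent in $T_{j-1}$. The nodes of $T_k$ are the *leaves*. We write $v_j$ for the ancestor in $T_j$ of a leaf $v$, and $N_j=|T_j|$. Given *radii* $\varepsilon_0,\dots,\varepsilon_{k-1}\ge0$, $\varepsilon_k=0$, and a *slack* $\eta\ge0$, we define two kinds of trees for $\mathcal F$.

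* In a **ball tree**, every node $v$ carries an expert $g^v$. For every $f\in\mathcal F$ and $y^n$ there must be a leaf $v$ such that
$$f(y^n)\le e^\eta g^v(y^n),\qquad d_y(g^v,g^{v_j})\le\varepsilon_j\quad\text{for all }j .$$

* In a **bracket tree**, every node carries a bracket, contained in that of its parent. Each leaf carries a degenerate bracket $[g^v,g^v]$. For every $f\in\mathcal F$ and $y^n$ there must be a leaf $v$ such that the bracket of each $v_j$ has width at most $\varepsilon_j$ along $y^n$, and
$$f_t\le g^v_t\quad\text{for all }t,\qquad\sum_{t=1}^n\ln\int g_t^v\,d\mu\le\eta .$$

The leaf may depend on the whole sequence. When $f$ itself serves as the leaf, no slack is needed.

**THEOREM 3.** *Suppose that $\mathcal F$ has a ball tree or a bracket tree with sizes $N_j$, radii $\varepsilon_j$ and slack $\eta$. For any $1=u_0\ge u_1\ge\dots\ge u_k>u_{k+1}=0$, put*
$$w_j=u_j-u_{j+1}\quad(j\le k),\qquad\beta_j=\frac12\Big(\frac1{u_{j+1}}-\frac1{u_j}\Big)\quad(j<k).$$
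*Then*
$$R_n(\mathcal F)\le\eta+\sum_{j\le k}w_j\ln N_j+\sum_{j<k}\beta_j\varepsilon_j^2.\tag{3}$$
*In particular, if the radii are strictly decreasing, then*
$$R_n(\mathcal F)\le\eta+\int_0^1\min_j\Big(\ln N_j+\frac{\varepsilon_j^2}{2u^2}\Big)du .\tag{4}$$
*Each bound is achieved by a mixture with at most one component per node.*

**Remark.** Say that a tree has *entropy at most $H$* if its slack is zero, its radii strictly decrease, and for every $\varepsilon>0$ some level satisfies $\varepsilon_j\le\varepsilon$ and $\ln N_j\le H(\varepsilon)$. Say that $\mathcal F$ has *nested entropy at most $H$* if every finite subclass has such a tree, of either kind. For these classes, (4) gives
$$R_n(\mathcal F)\le J(H).$$

**Remark.** Take a binary alphabet and a sequential cover of size $N$ that approximates probabilities within $\gamma$. Adding $\gamma$ to both probabilities gives a bracket tree with $k=0$ and slack $2n\gamma$. Thus the single-scale bound $\ln N+2n\gamma$ (see [1, 20]) is the case of depth zero.

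We need one classical inequality. Write $\operatorname{Ent}(W)=\mathbf E[W\ln W]-\mathbf EW\ln\mathbf EW$.

**PROPOSITION 4.** *If $W$ takes only two values $x_0,x_1\ge0$, then*
$$\operatorname{Ent}(W)\le\tfrac12(\sqrt{x_1}-\sqrt{x_0})^2 .$$

Indeed, if the two probabilities are $\pi$ and $1-\pi$, the two-point logarithmic Sobolev inequality [5, Theorem A.2] gives this with the factor $\frac{\pi(1-\pi)}{1-2\pi}\ln\frac{1-\pi}{\pi}$ in place of $\frac12$. The logarithmic mean dominates the geometric mean, so that factor is at most $\sqrt{\pi(1-\pi)}\le\frac12$.

The next two lemmas concern a single round. They express a leaf as a geometric mean whose $j$-th factor is determined by levels $0,\dots,j$. In both, the $u_j$ are strictly decreasing, and we write
$$S_0=1,\qquad S_{j+1}=S_j\,c_j^{w_j}.$$

**LEMMA 5.** *To densities $g_0,\dots,g_k$ on $\mathcal Y$ one can assign densities $c_0,\dots,c_k$, with $c_j$ depending only on $g_0,\dots,g_j$, so that the following holds. If all the numbers $r_j=\|\ln g_k-\ln g_j\|_\infty$ are finite, then*
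$$g_k\le\exp\Big(\sum_{j<k}\beta_jr_j^2\Big)\prod_{j\le k}c_j^{w_j}\qquad\text{on }\mathcal Y.$$

*Proof.* Let $c_j$ be proportional to $(g_j/S_j)^{1/u_j}$ where $S_j>0$, and zero elsewhere. If this function cannot be normalized, let $c_j=g_j$.

Suppose the $r_j$ are finite. The $g_j$ are then positive on the same set, to which we restrict attention. By induction, $\ln S_j-(1-u_j)\ln g_k$ and $\ln c_j-\ln g_k$ are bounded. Hence normalization never fails. Define
$$V_j=u_j\ln\int(g_k/S_j)^{1/u_j}d\mu,\qquad m_j=e^{-V_j/u_j}(g_k/S_j)^{1/u_j}.$$
Each $m_j$ is a density, and $g_k=e^{V_j}S_jm_j^{u_j}$. Since $m_k=c_k$ and $u_k=w_k$, we have $g_k=e^{V_k}\prod_jc_j^{w_j}$. Also $V_0=0$. So it suffices to show that $V_{j+1}-V_j\le\beta_jr_j^2$.

Put $K(\alpha)=\ln\int m_j^\alpha c_j^{1-\alpha}d\mu$. The identity $g_k/S_{j+1}=e^{V_j}m_j^{u_j}c_j^{-w_j}$ gives
$$V_{j+1}-V_j=u_{j+1}K(u_j/u_{j+1}).$$
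Now $K''(\alpha)$ is the variance of $\ln(m_j/c_j)$ under a tilted density. Up to an additive constant, this function equals $u_j^{-1}\ln(g_k/g_j)$, so $K''\le r_j^2/u_j^2$. Therefore
$$K(\alpha)-\alpha(\alpha-1)\frac{r_j^2}{2u_j^2}$$
is concave. It vanishes at $0$ and $1$, so it is nonpositive for $\alpha\ge1$. At $\alpha=u_j/u_{j+1}$, this is the required inequality. □

Within a bracket, ratios of densities may be unbounded, so the variance estimate is not available. Instead, we treat each symbol separately and control the total mass.

**LEMMA 6.** *For intervals $I_j=[a_j,b_j]\subset[0,\infty)$ with $I_0\supseteq\dots\supseteq I_k=\{x\}$, there are Borel functions $c_j=c_j(I_0,\dots,I_j)\ge0$ such that*
$$\prod_{j\le k}c_j^{w_j}=x,\qquad\sum_{j\le k}w_jc_j\le x+\sum_{j<k}\beta_j\big(\sqrt{b_j}-\sqrt{a_j}\big)^2 .$$

*Proof.* For $0<u\le1$, $S>0$ and $I=[a,b]$, define
$$V_u(S,I)=\max_{z\in I}\big(u(z/S)^{1/u}-z\big).$$
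By convexity, the maximum is attained at an endpoint. We claim that if $b>0$ and $0<s<u$, then
$$\min_{c>0}\big\{(u-s)c+V_s(Sc^{u-s},I)\big\}\le V_u(S,I)+\frac12\Big(\frac1s-\frac1u\Big)(\sqrt b-\sqrt a)^2.\tag{5}$$

The expression in braces is $\max(\phi_a(c),\phi_b(c))$, where
$$\phi_z(c)=(u-s)c+s(z/S)^{1/s}c^{1-u/s}-z .$$
Both functions are convex in $c$. The minimum is attained, because $\phi_b$ tends to infinity at $0$ and at $\infty$. By the minimax theorem, it equals $\inf_c\mathbf E\phi_X(c)$ for some random variable $X$ with values in $\{a,b\}$.

Let $m=(\mathbf EX^{1/s})^s$. Choose $c=(m/S)^{1/u}$, or let $c\to0$ if $m=0$. This shows that the left side of (5) is at most
$$u(m/S)^{1/u}-\mathbf EX.\tag{6}$$
If $a=b$, this proves (5). Otherwise, for $r\ge1$, let $X_r$ equal $b$ with probability
$$\pi(r)=\frac{m^r-a^r}{b^r-a^r}$$
and $a$ with the remaining probability. Then $\mathbf EX_r^r=m^r$, and $X_{1/s}$ has the law of $X$. So (6) equals
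$$\mathbf E\big[u(X_{1/u}/S)^{1/u}-X_{1/u}\big]+\mathbf EX_{1/u}-\mathbf EX_{1/s},$$
which is at most
$$V_u(S,I)-(b-a)\int_{1/u}^{1/s}\pi'(r)\,dr .$$
Differentiate the identity $m^r=(1-\pi(r))a^r+\pi(r)b^r$, and apply Proposition 4:
$$-r\,\pi'(r)(b^r-a^r)=\operatorname{Ent}(X_r^r)\le\tfrac12\big(b^{r/2}-a^{r/2}\big)^2 .$$
With $\tau=\frac14\ln(b/a)\in(0,\infty]$, the concavity of $\tanh$ on $[0,\infty)$ gives
$$-\pi'(r)\le\frac{\tanh(r\tau)}{2r}\le\frac{\tanh\tau}{2}=\frac{(\sqrt b-\sqrt a)^2}{2(b-a)}.$$
This proves (5).

We now define the $c_j$. For $j<k$, let $c_j$ be the smallest minimizer in (5) with $(u,s,S,I)=(u_j,u_{j+1},S_j,I_j)$. This choice is Borel. Let $c_k=(x/S_k)^{1/u_k}$, and write $V^{(j)}=V_{u_j}(S_j,I_j)$. There is one exception: from the first $j$ with $b_j=0$ onward, set $c_j=0$ and $V^{(j)}=0$. In that case $x=0$.

In all cases $\prod_jc_j^{w_j}=x$, $V^{(0)}=0$ and $V^{(k)}=w_kc_k-x$. Since $I_{j+1}\subseteq I_j$, inequality (5) yields
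$$w_jc_j+V^{(j+1)}\le V^{(j)}+\beta_j\big(\sqrt{b_j}-\sqrt{a_j}\big)^2 ,$$
which is trivial when $b_j=0$. Summing over $j<k$ finishes the proof. □

*Proof.* (Theorem 3) Deleting a level with $u_j=u_{j+1}$ does not change the right side of (3). So we may assume that the $u_j$ strictly decrease.

We attach an expert $c^v$ to each node $v\in T_j$. In a ball tree, at each history, we apply the $j$-th rule of Lemma 5 to the conditionals carried by $v$ and its ancestors. In a bracket tree, we apply the $j$-th rule of Lemma 6 at each history and each symbol, and then normalize. Where normalization is impossible, we use a fixed density.

Fix $f$ and $y^n$, and let $v$ be the leaf provided by the definition of the tree. We claim that
$$f(y^n)\le\exp\Big(\eta+\sum_{j<k}\beta_j\varepsilon_j^2\Big)\prod_{j\le k}c^{v_j}(y^n)^{w_j}.\tag{7}$$
For a ball tree, multiply the inequalities of Lemma 5 over the $n$ rounds.

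For a bracket tree, let $Z_{j,t}$ be the normalizing constant of $c^{v_j}$ in round $t$. Let $[a^{v_j},b^{v_j}]$ be the bracket of $v_j$, and put
$$G_t=\int g^v_t\,d\mu,\qquad B_t=\sum_{j<k}\beta_j\int\Big(\sqrt{b^{v_j}_t}-\sqrt{a^{v_j}_t}\Big)^2d\mu .$$
Since $g^v_t\ge f_t$, we have $G_t\ge1$, and the product identity of Lemma 6 shows that every $Z_{j,t}$ is positive. Integrating the inequality of that lemma gives
$$\prod_jZ_{j,t}^{w_j}\le\sum_jw_jZ_{j,t}\le G_t+B_t\le G_te^{B_t}<\infty .$$
Thus normalization succeeds along $y^n$, and
$$f_t(y_t)\le g^v_t(y_t)\le G_te^{B_t}\prod_jc^{v_j}_t(y_t)^{w_j}.$$
Multiplying over $t$ proves (7). Together with Proposition 2, this gives (3).

To obtain (4), write the right side of (3) as
$$\eta+\sum_j\int_{u_{j+1}}^{u_j}F_j(u)\,du,\qquad F_j(u)=\ln N_j+\frac{\varepsilon_j^2}{2u^2}.$$
If the radii strictly decrease, then $F_j-F_i$ is strictly increasing for $i<j$. A minimizing index is therefore nonincreasing in $u$, and it equals $k$ near zero. So the $u_j$ can be chosen to make $F_j$ minimal on $(u_{j+1},u_j)$ for every $j$. □

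**Remark.** The uniform weights may be replaced by any priors $\pi_j$ on the levels. The same proof then bounds the regret against $f$ on $y^n$ by (3), with $\ln(1/\pi_j(v_j))$ in place of $\ln N_j$ and with the radii actually realized along $y^n$.

**Remark.** Section 5 of [2] exhibits two experts with minimax regret $O(n^{-1/2})$ whose uniform mixture has regret bounded away from zero. There is no conflict with Theorem 3, because the components $c^v$ generally lie outside $\mathcal F$. For any two experts $f,g$, our mixture has regret at most $\sqrt{2\ln2}\,d(f,g)$.

## 4. Applications

### 4.1. Covers that are not nested

Let $N_\circ(\varepsilon)$ be the least number of experts such that, for every $f\in\mathcal F$ and $y^n$, one of them is within $\varepsilon$ of $f$ in $d_y$. Then $N_\circ(\varepsilon)\le N(\mathcal F,\varepsilon)$. Similarly, let $N_{[\,]}(\varepsilon)$ be the least number of brackets such that, for every $f$ and $y^n$, one of them has width at most $\varepsilon$ along $y^n$ and satisfies $a_t\le f_t\le b_t$ for all $t$.

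**COROLLARY 7.** *For any class, and for $H=\ln N_\circ$ or $H=\ln N_{[\,]}$,*
$$R_n(\mathcal F)\le2J(H)\qquad\text{and}\qquad R_n(\mathcal F)\le\inf_{\varepsilon>0}\Big(H(\varepsilon)+3.52\int_0^\varepsilon\sqrt{H(r)}\,dr\Big).$$
*For any $\delta>0$, both bounds also hold with $H(\varepsilon)=\ln N_{[\,]}(\max(\varepsilon,\delta))$, provided that $2\delta\sqrt n$ is added to their right sides.*

*Proof.* Let $C(\varepsilon)$ be a smallest cover of radius $\varepsilon$. Without truncation, we may assume that $\mathcal F$ is finite, and we put $C(0)=\mathcal F$. With truncation, for $0\le\varepsilon<\delta$ we let $C(\varepsilon)$ consist of the brackets $[b,b]$ with $[a,b]\in C(\delta)$.

Given radii $\varepsilon_0,\dots,\varepsilon_{k-1}$ and $\varepsilon_k=0$, take
$$T_j=C(\varepsilon_0)\times\dots\times C(\varepsilon_j),$$
where the parent of a tuple is obtained by deleting its last entry. For balls, label each tuple by its last entry. This is a ball tree without slack.

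For brackets, project both ends of the last entry, pointwise, onto the bracket of the parent. Projection does not increase widths. Given $f$ and $y^n$, choose in each cover a member that serves this pair, using the same $\delta$-bracket for all radii below $\delta$. Let $\bar f$ be the upper end of that bracket, or $\bar f=f$ if there is no truncation. Along $y^n$, every chosen bracket has lower end at most $\bar f$ and upper end at least $f$. Projection preserves both properties, so the leaf satisfies $f_t\le g_t^v\le\bar f_t$.

With truncation, the triangle inequality in $L_2(\mu)$ gives $\int\bar f_t\,d\mu\le(1+\delta_t)^2$, where $\sum_t\delta_t^2\le\delta^2$. Hence we may take $\eta=2\delta\sqrt n$. Without truncation, $\eta=0$.

Since $\sum_{i\ge j}w_i=u_j$, inequality (3) becomes
$$R_n(\mathcal F)\le\eta+\sum_{j<k}\big(u_jH(\varepsilon_j)+\beta_j\varepsilon_j^2\big)+u_k\ln|C(0)|.\tag{8}$$
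Take $u_j=2^{-j}$. The infimum of the $j$-th summand over $\varepsilon_j$ is $u_j\Phi_H(u_j)$. This is at most $2\int_{u_{j+1}}^{u_j}\Phi_H$, because $\Phi_H$ is nonincreasing. Letting $k\to\infty$ gives the first bound.

For the second bound, take $\varepsilon_0=\varepsilon$. At a later level with $\varepsilon_j\ge\varepsilon$, we may repeat the first entry of the tuple at no cost. So for $j\ge1$ we may replace $H$ in (8) by $G=H\mathbf 1_{(0,\varepsilon)}$.

For $\xi\in(0,1)$, put $z_j=5^{\xi+1-j}$ and $u_j=\min(1,z_j)$. Then $\beta_0=0$, and $u_j\le z_j$ and $\beta_j\le2/z_j$ for $j\ge1$. Optimizing the radii and letting $k\to\infty$ gives
$$R_n(\mathcal F)\le\eta+H(\varepsilon)+\sum_{j\ge1}z_j\Phi_G(z_j/2).$$
The average of the last sum over $\xi$ is
$$\frac1{\ln5}\int_0^5\Phi_G(z/2)\,dz\le\frac{4\sqrt2}{\ln5}\int_0^\varepsilon\sqrt{H(r)}\,dr,$$
by Lemma 11 in the Appendix. Finally, $4\sqrt2/\ln5<3.52$. □

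For the metric $d$, the loss can be moved inside the entropy, and sometimes avoided altogether.

**PROPOSITION 8.** *Let $H(\varepsilon)=\ln N(\mathcal F,\varepsilon)$.*

*(a) Every class satisfies $R_n(\mathcal F)\le J(H(\cdot/6))$.*

*(b) If the alphabet is binary and the experts are static, with positive probabilities, then $R_n(\mathcal F)\le J(H)$.*

*Proof.* Part (b) is proved in the Appendix. For (a), assume that $\mathcal F$ is finite, and let $C_i$ be a smallest $2^i$-cover. Use the levels $C_m,C_{m-1},\dots,C_{-m},\mathcal F$.

Give each expert a parent within distance $2^{-m}$. Each member of $C_i$ is within $2^i$ of an expert, so it can be given a parent in $C_{i+1}$ within $3\cdot2^i$. By induction, level $C_i$ has radius at most $3\cdot2^i$.

If $\varepsilon/6\le2^i<\varepsilon/3$, this radius is below $\varepsilon$, and $\ln|C_i|\le H(\varepsilon/6)$. Apply (4) and let $m\to\infty$. The integrand is bounded by $\ln|\mathcal F|$, so dominated convergence applies. □

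### 4.2. Parametric classes

**COROLLARY 9.** *Suppose that $\ln N(\mathcal F,\varepsilon)\le D\ln(c\sqrt n/\varepsilon)$ for $0<\varepsilon\le c\sqrt n$, and that $36c^2n\ge D$. Then*
$$R_n(\mathcal F)\le\frac D2\ln\frac{c^2n}{D}+3.3\,D .$$

*Proof.* In Proposition 8(a), choose $\varepsilon=u\sqrt D$. The integrand is at most
$$D\ln\big(6c\sqrt{n/D}\big)+D\ln(1/u)+D/2 .$$
Integrate over $u$, and use $\ln6+3/2<3.3$. □

Under the same covering condition, Corollary 6 of [2] contains the further term $\frac D2\ln\ln(c\sqrt n)$, and its authors ask whether that term is necessary. Corollary 9 shows that it is not.

### 4.3. Nonparametric classes

Let $H(\varepsilon)=(c\sqrt n/\varepsilon)^q$ with $0<q<2$. Minimizing over $\varepsilon$ gives
$$\Phi_H(u)=\Big(1+\frac q2\Big)\Big(\frac{c^2n}{qu^2}\Big)^{q/(q+2)},$$
and hence
$$J(H)=C_q\,(c^2n)^{q/(q+2)},\qquad C_q=\frac{(q+2)^2}{2(2-q)}\,q^{-q/(q+2)}.\tag{9}$$
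By Theorem 10 below, $C_q$ is the exact leading constant of the largest regret among classes with this nested entropy. For example, $C_1=9/2$, whereas (1) gives $3\cdot24^{2/3}\approx25$.

*Example: Square-root entropy.* Suppose that $M=\mu(\mathcal Y)$ is finite. Following [9], let $H_{\rm sq}(\alpha)$ be the logarithm of the least number of experts such that, for every $f$ and $y^n$, one of them, $g$, satisfies $\max_t\|\sqrt{f_t}-\sqrt{g_t}\|_\infty\le\alpha$.

The brackets $[(\sqrt g-\alpha)_+^2,(\sqrt g+\alpha)^2]$ show that $\ln N_{[\,]}(2\alpha\sqrt{nM})\le H_{\rm sq}(\alpha)$. For $\gamma\ge2\delta>0$, apply Corollary 7 with truncation at $4\delta\sqrt{nM}$ and with $\varepsilon=2\gamma\sqrt{nM}$. Since $2\delta\sqrt{H_{\rm sq}(2\delta)}\le2\int_\delta^{2\delta}\sqrt{H_{\rm sq}}$, we get
$$R_n(\mathcal F)\le8n\delta\sqrt M+15\sqrt{nM}\int_\delta^\gamma\sqrt{H_{\rm sq}(\alpha)}\,d\alpha+H_{\rm sq}(\gamma).\tag{10}$$
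For counting measure, this is the bound of [9, Theorem 1] without its logarithmic factors. It extends to adversarial side information, because on finite alphabets that regret is the supremum of $R_n$ over context trees [11].

*Example: Smooth Markov predictors with zeros.* Let $\mathcal Y=[0,1]$ with Lebesgue measure. Consider homogeneous Markov experts of order $m$, started from a fixed state. Assume that the square roots of their transition densities lie in a Hölder ball of smoothness $\kappa$ on $[0,1]^{m+1}$.

These densities may vanish and the alphabet is infinite, so neither (1) nor the theorem of [9] applies. Here $H_{\rm sq}(\alpha)=O(\alpha^{-q})$ with $q=(m+1)/\kappa$, by [18, Theorem 2.7.1]. So (10) gives regret $O(n^{q/(q+2)})$ for $q<2$, $O(\sqrt n\ln n)$ for $q=2$, and $O(n^{1-1/q})$ for $q>2$.

*Example: Monotone predictors.* Consider the static binary experts for which $f_t(1)$ is nondecreasing in $t$. With probabilities restricted to $[\delta,1-\delta]$, the bound in [2] is $O(n^{1/3}\delta^{-2/3}\ln^{2/3}n)$.

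Write $f_t(1)=\sin^2\theta_t$ with $\theta_t\in[0,\pi/2]$. By [18, Theorem 2.7.5], the monotone sequences $\theta$ are covered by $\exp O(\sqrt n/\varepsilon)$ coordinatewise intervals $[l,h]\subseteq[0,\pi/2]^n$ with $\|h-l\|_2\le\varepsilon$. Using $[\sin^2l_t,\sin^2h_t]$ and $[\cos^2h_t,\cos^2l_t]$ for the two symbols gives a bracket of width at most $\varepsilon$. Corollary 7 and (9) now yield $R_n=O(n^{1/3})$, with no restriction on the probabilities.

## 5. Optimality of the bound

To let the regret grow while the shape of the entropy stays fixed, put $H_L(\varepsilon)=LH(\varepsilon/\sqrt L)$. Then $J(H_L)=LJ(H)$. The entropy in (9) corresponds to $H(\varepsilon)=\varepsilon^{-q}$ and $L=(c^2n)^{q/(q+2)}$.

**THEOREM 10.** *Let $H:(0,\infty)\to[0,\infty)$ be nonincreasing and tend to zero at infinity. Let $L=L_n\to\infty$ with $L/n\to0$. There are finite classes $\mathcal F_n$ of static binary experts such that $\ln N(\mathcal F_n,\cdot)\le H_L$, each $\mathcal F_n$ has both a ball tree and a bracket tree of entropy at most $H_L$, and*
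$$\lim_{n\to\infty}\frac{R_n(\mathcal F_n)}L=J(H).$$

*Proof.* Theorem 3 gives the upper bound, so we prove the lower bound. Let $\mathcal Y=\{-1,1\}$.

*One block.* Fix $\alpha,\sigma>0$, and consider $m$ rounds, where $L/m\to0$. Define $\gamma\in(0,1)$ by $m\ln^2(1-\gamma)=L\sigma$, so that $\gamma\sim\sqrt{L\sigma/m}$. A word $s\in\{-1,1\}^m$ defines the expert $f_t(y)=(1+\gamma s_ty)/2$.

Draw $M=\lfloor e^{L\alpha}\rfloor$ independent uniform words. The expectation of the integral in Proposition 1 is
$$\mathbf E\max_{i\le M}\prod_{t\le m}(1+\gamma\xi_{i,t}),$$
where the $\xi_{i,t}$ are independent uniform signs.

Fix $z>0$. By the moderate deviation principle [3, Theorem 3.7.1], the event $\sum_t\xi_{i,t}\ge z\sqrt{Lm}$ has probability $P=e^{-L(z^2/2+o(1))}$. On this event,
$$\sum_t\ln(1+\gamma\xi_{i,t})=\frac m2\ln(1-\gamma^2)+\frac12\ln\frac{1+\gamma}{1-\gamma}\sum_t\xi_{i,t}\ge L\Big(z\sqrt\sigma-\frac\sigma2-o(1)\Big).$$
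The event occurs for some $i$ with probability $1-(1-P)^M\ge\frac12\min(1,MP)$. Hence some choice of words has regret at least
$$L\Big(\min\big(0,\alpha-z^2/2\big)+z\sqrt\sigma-\sigma/2-o(1)\Big).$$
Take $z=\max(\sqrt{2\alpha},\sqrt\sigma)$. The leading coefficient is then $\alpha$ if $\sigma\ge2\alpha$, and $\sqrt{2\alpha\sigma}-\sigma/2$ otherwise. In both cases it equals
$$\int_0^1\min\Big(\alpha,\frac\sigma{2u^2}\Big)du.\tag{11}$$

*Choice of blocks.* For $h>0$, let
$$B(h)=\sup_{u>0}2u^2\big(\Phi_H(u)-h\big).$$
This function is nonnegative, convex and nonincreasing. Moreover,
$$H(\varepsilon)\le h\quad\Longrightarrow\quad B(h)\le\varepsilon^2.\tag{12}$$
In particular, $B$ is finite and tends to zero at infinity.

Fix $\alpha>0$, and put $\sigma_j=B(j\alpha)-B((j+1)\alpha)$ for $j\ge1$. These numbers are nonincreasing, and $\sum_{i>j}\sigma_i=B((j+1)\alpha)$.

Fix $k\ge0$ such that $\sigma_1,\dots,\sigma_k$ are positive. Use $k$ blocks of $\lfloor n/k\rfloor$ rounds. On block $j$, take the class just constructed with parameters $(\alpha,\sigma_j)$, and call its bias $\gamma_j$. Let $\mathcal F_n$ consist of all combinations of one word per block, with prediction $1/2$ on any remaining rounds.

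*Entropy.* A node of level $j$ specifies the words of the first $j$ blocks, so $\ln N_j\le Lj\alpha$. In the ball tree, the node follows these words and then predicts $1/2$. Its squared $d$-distance from each leaf below it is
$$\varepsilon_j^2=L\sum_{j<i\le k}\sigma_i\le L\,B((j+1)\alpha).$$
In the bracket tree, the node uses the interval $[(1-\gamma_i)/2,(1+\gamma_i)/2]$ for both symbols on each block $i>j$, and is degenerate elsewhere. The same radii are valid, because $\sqrt{1+\gamma}-\sqrt{1-\gamma}\le-\ln(1-\gamma)$, as one sees by differentiating.

Given $\varepsilon>0$, take $j=\min(k,\lfloor H(\varepsilon)/\alpha\rfloor)$. Then $\ln N_j\le LH(\varepsilon)$. Also $\varepsilon_j\le\varepsilon\sqrt L$, by (12) if $j<k$ and trivially if $j=k$. This proves all three entropy claims.

*Regret.* Regrets add over the blocks, so (11) gives
$$\liminf_n\frac{R_n(\mathcal F_n)}L\ge\int_0^1\sum_{j=1}^k\min\Big(\alpha,\frac{\sigma_j}{2u^2}\Big)du .$$
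For fixed $u$, let $\ell$ be the number of indices with $\sigma_j>2u^2\alpha$. By the definition of $B$,
$$\sum_{j\ge1}\min\Big(\alpha,\frac{\sigma_j}{2u^2}\Big)=\ell\alpha+\frac{B((\ell+1)\alpha)}{2u^2}\ge\Phi_H(u)-\alpha .$$
By monotone convergence, the supremum of our lower bound over admissible $k$ is at least $J(H)-\alpha$. A diagonal choice of $\alpha\to0$ and $k$ completes the proof. □

**Remark.** Suppose that (1) held with a constant $C$ in place of 24. Apply it to the classes of Theorem 10 for $H(\varepsilon)=\varepsilon^{-q}$, at radius $\sqrt L$. This gives $C_q\le1+2C/(2-q)$. Letting $q\uparrow2$ in (9) forces $C\ge2\sqrt2$.

With Corollary 7, the best constant in (1) therefore lies between $2\sqrt2\approx2.83$ and $3.52$. For the static binary classes of Proposition 8(b), it is exactly $2\sqrt2$, by (2).

## Appendix

**LEMMA 11.** *For every nonincreasing $G\ge0$,*
$$\int_0^\infty\Phi_G(u)\,du\le2\sqrt2\int_0^\infty\sqrt{G(r)}\,dr .$$

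*Proof.* Assume that the right side is finite, and let
$$r(u)=\inf\{r>0:G(r)\le r^2/(2u^2)\}.$$
Then $\Phi_G(u)\le r(u)^2/u^2$. If $r<r(u)$, then $1/u<\sqrt{2G(r)}/r$. Hence
$$\int_0^\infty\frac{r(u)^2}{u^2}\,du=\int_0^\infty2r\int_0^\infty\mathbf 1\{r<r(u)\}\frac{du}{u^2}\,dr\le\int_0^\infty2\sqrt{2G(r)}\,dr .\qquad\square$$

Taking $G=(H-H(\varepsilon))_+$, for which $\Phi_H\le H(\varepsilon)+\Phi_G$, proves (2).

*Proof.* (Proposition 8(b)) We may assume that $\mathcal F$ is finite. Write $\mathcal F=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^n$, where
$$f_\theta(y^n)=\prod_t\frac{e^{\theta_ty_t}}{2\cosh\theta_t},\qquad y_t\in\{-1,1\}.$$
The Euclidean norm satisfies $\|\theta-\theta'\|\le d(f_\theta,f_{\theta'})$. A center of a $d$-cover can be made static, without increasing its distance to static experts, by freezing its predictions along one sequence. So $\Theta$ has a Euclidean $\varepsilon$-cover of size at most $e^{H(\varepsilon)}$. Also, $\theta\mapsto\ln f_\theta(y^n)+\|\theta-x\|^2/2$ is convex for every $x$, because $(\ln\cosh)''\le1$.

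Fix $0<\lambda<1$ and a finite set $C\subset\mathbb R^n$. Consider the convex function
$$\psi(x)=\ln\sum_{c\in C}e^{\langle x,c\rangle-\|c\|^2/2}.$$
Let $x=\Psi(\theta)$ be the minimizer of $\frac\lambda2\|x\|^2+(1-\lambda)\psi(x)-\langle\theta,x\rangle$. Then
$$\theta=\lambda x+(1-\lambda)\nabla\psi(x).$$
Since $\nabla\psi$ is monotone, $\langle\theta-\theta',x-x'\rangle\ge\lambda\|x-x'\|^2$ for $x'=\Psi(\theta')$. Thus $\Psi$ is $1/\lambda$-Lipschitz on $\mathbb R^n$.

The gradient $\nabla\psi(x)$ is the mean of the distribution $\rho(c)=e^{-\|x-c\|^2/2}/Z$ on $C$, whose normalizer satisfies $Z\ge e^{-\operatorname{dist}(x,C)^2/2}$. Convexity, followed by Jensen's inequality for the logarithm, gives
$$\begin{aligned}\ln f_\theta+\tfrac12\|\theta-x\|^2&\le\lambda\ln f_x+(1-\lambda)\sum_c\rho(c)\Big(\ln f_c+\tfrac12\|c-x\|^2\Big)\\&\le\lambda\ln f_x+(1-\lambda)\Big(\ln\sum_cf_c+\tfrac12\operatorname{dist}(x,C)^2\Big).\end{aligned}$$
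Now use
$$\operatorname{dist}(x,C)^2\le\frac{\operatorname{dist}(\theta,C)^2}\lambda+\frac{\|\theta-x\|^2}{1-\lambda}.$$
The terms in $\|\theta-x\|^2$ cancel. Write $R(A)$ for the minimax regret of $\{f_\theta:\theta\in A\}$. If $C$ is an $r$-cover of a finite set $A$, then Proposition 1 and Hölder's inequality yield
$$R(A)\le\lambda R(\Psi(A))+(1-\lambda)\Big(\ln|C|+\frac{r^2}{2\lambda}\Big).$$

Iterate this inequality, starting from $\Theta$. After $j$ steps, the current set is the image of $\Theta$ under a $\lambda^{-j}$-Lipschitz map of $\mathbb R^n$. It therefore has a $\lambda^{-j}\varepsilon$-cover of size at most $e^{H(\varepsilon)}$ for every $\varepsilon$. Optimizing $\varepsilon$ at each step, we obtain
$$R(\Theta)\le\frac1\lambda\sum_{j<k}(\lambda^j-\lambda^{j+1})\,\Phi_H(\lambda^j)+\lambda^k\ln|\Theta|\le\frac{J(H)}\lambda+\lambda^k\ln|\Theta| .$$
Let $k\to\infty$, and then $\lambda\to1$. □
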